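# On the query languages needed for learning erasing pattern languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange and Zilles showed that several classes of erasing pattern languages become learnable with restricted superset queries once the learner may query languages outside the target class. Any indexable class may supply these extra queries. This paper asks how far down the Chomsky hierarchy that class can be chosen.

Regular queries suffice for the non-cross patterns, but fail for constant-free patterns with two variables. Context-free queries suffice for all constant-free patterns. A pattern of length $n$ with $k\ge2$ variables takes $O(n\log k)$ of them, which is optimal.

With constants, context-free queries fail even for a fixed number of variables. In fact, a query class that works for every fixed number of variables must contain every erasing pattern language, up to finite intersection and a simple coding. The proof constructs an erasing pattern language to which any one of infinitely many words can be added, the result being an erasing pattern language with boundedly many variables.

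## 1 Introduction

Patterns are strings made up of constants and variables. Replacing the variables uniformly by arbitrary words, the empty word included, yields the erasing language of a pattern (Shinohara [13]).

Nessel and Lange [10] and Lange and Zilles [8] studied these languages in Angluin's [2] query model. A *restricted superset query* names a language and reveals only whether that language contains the target. Most natural classes of erasing pattern languages cannot be learned in this way if the queries have to come from the target class. Lange and Zilles therefore admitted *extra* queries, taken from any indexable class fixed in advance. With these, the $k$-variable and the non-cross erasing pattern languages are learnable.

Their learner for 1-variable patterns happens to query only regular languages. Their learner for non-cross patterns also queries languages such as the set of all squares, which is not context-free. This suggests a question that does not seem to have been considered: *how complex do the extra queries have to be?* The target languages are typically not context-free, but a query only has to contain the target, so much simpler languages might do.

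The table shows the answers for alphabets with at least three letters. Here $k_0$ is a constant depending only on the alphabet, and † marks entries that follow from [8, 10].

| Query languages | regular patterns | 1-variable | non-cross | const.-free $k$-variable, $k\ge2$ | all const.-free | $k$-variable, $k\ge k_0$ |
|---|---|---|---|---|---|---|
| regular | Yes† | Yes† | Yes | No | No | No |
| context-free | Yes† | Yes† | Yes | Yes | Yes | No |

The second row rests on two language-theoretic results.

- For every constant-free pattern $p$, some context-free language includes exactly the same constant-free erasing pattern languages as the language of $p$ does (Theorem 3).
- Once constants are allowed, two erasing pattern languages can differ in a single word, and this word can carry an arbitrary message (Theorem 4).

The simple queries cost nothing in query complexity. Linearly many regular queries identify a non-cross pattern, and an asymptotically optimal number of context-free queries identify a constant-free pattern (Theorem 7). In particular, this settles the problem, left open in [8] for $k\ge3$, of whether polynomially many extra restricted superset queries suffice for the constant-free $k$-variable patterns.

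The closest earlier work on the positive side is Reidenbach's [12] proof that the constant-free erasing pattern languages are learnable from text. His tell-tale sets yield a query learner that asks for pattern languages and cofinite languages. Later work on teaching these languages, such as Gao [4] and Mansouri *et al.* [9], measures sets of examples rather than query languages.

On the negative side, the proof of Theorem 4 borrows two ideas. Selecting one of several tests, with variables standing in for letters, goes back to Jiang *et al.* [7] and Freydenberger and Reidenbach [3]. Matching the constants of one pattern inside the variables of another underlies Reidenbach's [11] examples of equivalent patterns.

## 2 Preliminaries

Throughout, $\Sigma=\{a_1,\dots,a_\ell\}$ with $\ell\ge3$, and $a,b,c$ stand for $a_1,a_2,a_3$. A *pattern* is a non-empty string of letters from $\Sigma$ and variables. A *substitution* is a morphism into $\Sigma^*$ that fixes the letters. The language $L_\varepsilon(p)$ consists of the images of $p$ under all substitutions. The sign $\subset$ denotes proper inclusion.

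As in [8], a pattern is *constant-free* if it has no letters, *$k$-variable* if it has at most $k$ distinct variables, *regular* if no variable is repeated, and *non-cross* if it has the form $x_1^{e_1}\cdots x_n^{e_n}$ with all $e_i\ge1$.

Let $\mathcal Q$ be an indexable class, that is, an effectively enumerated class with uniformly decidable membership. A class $\mathcal C$ is *learnable with $\mathcal Q$-queries* if some algorithm, for every target $L\in\mathcal C$, asks finitely many questions "$L\subseteq C$?" with $C\in\mathcal Q$ and then halts with a description of $L$. Regular queries are given by automata and context-free queries by grammars. The query $\Sigma^*\setminus\{w\}$ is answered 'no' iff $w\in L$.

All non-learnability results below use the following observation. They therefore hold for non-computable learners and for every form of hypothesis.

**Lemma 1.** *Let $\mathcal C$ be learnable with $\mathcal Q$-queries and let $L\in\mathcal C$. Then there are $C_1,\dots,C_t\in\mathcal Q$, all containing $L$, such that no $L'\in\mathcal C$ satisfies $L\subset L'\subseteq C_1\cap\dots\cap C_t$.*

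*Proof.* Take the queries answered 'yes' on target $L$, reading an empty intersection as $\Sigma^*$. Such an $L'$ would produce the same answers as $L$ and hence the same hypothesis. □

For constant-free patterns, write $q\preceq p$ if $q=\varphi(p)$ for some possibly erasing morphism $\varphi$. A *run* of a word is a maximal factor from $b^+$. If the runs of $w$ have lengths $t_1,\dots,t_r$, in this order, put $\mathrm{run}(w)=1^{t_1}0\cdots1^{t_r}0$. For $N\ge1$, define the substitution
$$\gamma_N(x_j)=b^{(j-1)N+1}a\;b^{(j-1)N+2}a\cdots b^{jN}a .$$
The $N$ run lengths occurring here *belong to* $x_j$. The next lemma is a version of an argument of Jiang *et al.* [7].

**Lemma 2.** *Let $p,q$ be constant-free and $N\ge|p|+2$. If some $w\in L_\varepsilon(p)$ satisfies $\mathrm{run}(w)=\mathrm{run}(\gamma_N(q))$, then $q\preceq p$.*

*Proof.* Let $w=\tau(p)$. This factorization of $w$ has at most $|p|+1$ boundaries, counting both ends. Call a length *safe* if no boundary lies inside, or at an end of, a run of that length. Each boundary touches at most one run, so at most $|p|+1$ lengths are unsafe.

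For each variable $x_j$ of $q$, choose a safe length $t_j$ belonging to it. For each variable $x$ of $p$, list those runs of $\tau(x)$ that touch neither end of $\tau(x)$ and have a chosen length. Let $\psi(x)$ result from this list by writing $x_j$ for each run of length $t_j$.

The runs of chosen lengths in $w$ spell out $q$. Since their lengths are safe, they are exactly the runs listed in the successive factors of $\tau(p)$. Hence $\psi(p)=q$. □

In particular, $L_\varepsilon(q)\subseteq L_\varepsilon(p)$ iff $q\preceq p$, and this is decidable. We also need tell-tale sets in the sense of Angluin [1]. The following lemma, including the idea of marking one variable by the third letter, is due to Reidenbach [12]. A proof is included for completeness.

**Lemma 3.** *From a constant-free pattern $p$ one can compute a set $T(p)\subseteq L_\varepsilon(p)$ of at most $|p|$ words such that no constant-free $q$ satisfies $T(p)\subseteq L_\varepsilon(q)\subset L_\varepsilon(p)$.*

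*Proof.* Replace $p$ by a shortest constant-free pattern for its language. A morphism $\psi$ with $\psi(p)=p$ cannot erase a variable of $p$, since deleting that variable would give a shorter equivalent pattern. So $\psi$ fixes every variable of $p$.

Let $N=2|p|+4$. For each variable $x_i$ of $p$, obtain $\sigma_i$ from $\gamma_N$ by inserting one letter $c$ into $\gamma_N(x_i)$, after the first $N/2$ factors $b^ta$. Let $T(p)$ consist of the words $\sigma_i(p)$.

Suppose $T(p)\subseteq L_\varepsilon(q)\subseteq L_\varepsilon(p)$, say $q=\varphi(p)$. Fix $i$, let $\sigma_i(p)=\theta(q)$, and put $\tau=\theta\circ\varphi$. Apply the proof of Lemma 2 to $\tau(p)=\sigma_i(p)$. For every choice of safe lengths it yields a morphism fixing $p$, hence the identity. So all runs of a safe length belonging to $x_i$ lie in the factors $\tau(x_i)$, one in each.

There is such a length in each half of $\sigma_i(x_i)$. The first factor $\tau(x_i)$ contains the first run of each of these two lengths, and thus the letter $c$ between them. Now $c$ occurs in $\sigma_i(p)$ exactly as often as $x_i$ occurs in $p$. Therefore $c$ occurs once in $\tau(x_i)$ and in no other $\tau(x_j)$.

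Consequently, some variable $y_i$ occurs once in $\varphi(x_i)$ and in no other $\varphi(x_j)$. Mapping each $y_i$ to $x_i$ and erasing all other variables turns $q$ into $p$. Thus $L_\varepsilon(q)=L_\varepsilon(p)$. □

Let $\mathcal C$ be a class of constant-free erasing pattern languages and $L\in\mathcal C$. Call $E\subseteq\Sigma^*$ an *envelope of $L$ in $\mathcal C$* if, for all $L'\in\mathcal C$,
$$L'\subseteq E\iff L'\subseteq L .$$
Given an envelope $E$ of $L_\varepsilon(p)$, a learner can *verify* the candidate $p$ by querying $E$ and the languages $\Sigma^*\setminus\{w\}$ with $w\in T(p)$. By Lemma 3, $p$ describes the target iff the first answer is 'yes' and all the others are 'no'.

## 3 Strength and weakness of simple query languages

### 3.1 Learning with regular queries

Finite automata already fail on two variables.

**Theorem 1.** *No class containing all constant-free 2-variable erasing pattern languages is learnable with regular queries.*

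*Proof.* Let $C_1,\dots,C_t$ be regular supersets of $L=L_\varepsilon(x_1x_1)$. Choose $e\ge1$ such that, for every word $v$, the words $v^e$ and $v^{2e}$ have the same image in the syntactic monoid of each $C_i$. Put $L'=L_\varepsilon(x_1x_2^ex_1x_2^{2e})$.

Then $L\subset L'$, as $ab^eab^{2e}$ is not a square. Every word $uv^euv^{2e}$ lies in each $C_i$, because $uv^euv^e$ does. Now apply Lemma 1. □

The non-regular queries that [8] uses for non-cross patterns, however, can be avoided.

**Theorem 2.** *The classes of (i) all regular, (ii) all 1-variable, and (iii) all non-cross erasing pattern languages are learnable with regular queries.*

*Proof.* For *(i)* and *(ii)*, the learners in [10] and in [8, Theorem 13] query only regular languages.

For *(iii)*, it suffices to compute a regular envelope for each $p=x_1^{e_1}\cdots x_n^{e_n}$ within the non-cross class. The learner then tries all candidates until one is verified. If some $e_i=1$, take $\Sigma^*$. So let all $e_i\ge2$, and put $B=x_1^*\cdots x_{n+1}^*$.

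If $\varphi(p)\in B$, then each $\varphi(x_i)^2$ is a factor of a string in $B$, so $\varphi(x_i)$ is a power of a single variable. The morphic images of $p$ in $B$ therefore form the regular set
$$\bigcup_{1\le j_1\le\dots\le j_n\le n+1}(x_{j_1}^{e_1})^*\cdots(x_{j_n}^{e_n})^* .$$
Let $B'$ be its complement in $B$, and let $E=\Sigma^*\setminus\gamma_{|p|+2}(B')$. Then $E$ is regular, and $L_\varepsilon(p)\subseteq E$ by Lemma 2.

Let $q\not\preceq p$ be non-cross, and obtain $q'$ from $q$ by erasing all variables after $x_{n+1}$. Either $q'=q$, or $q'$ has $n+1$ distinct variables. In both cases $q'\in B'$, so $\gamma_{|p|+2}(q')\in L_\varepsilon(q)\setminus E$. □

### 3.2 Learning with context-free queries

A pushdown automaton cannot in general recognize $L_\varepsilon(p)$. An envelope, though, has to exclude only one word of each competing language. We let this word carry a proof that it does not belong to $L_\varepsilon(p)$.

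We use the following fact (Hartmanis [5]; see [6, Section 8.6]). Write the accepting computations of a Turing machine as strings $I_1\diamond I_2^R\diamond I_3\diamond\cdots$ of successive configurations, every second one reversed. Here $I_1=s_0d$ consists of the initial state and the input $d$. The strings that are *not* accepting computations form a context-free language, and a grammar for it can be computed from the machine.

**Theorem 3.** *Let $\mathcal C$ be the class of all constant-free erasing pattern languages.*
*(i) From a constant-free pattern $p$ one can compute a context-free envelope of $L_\varepsilon(p)$ in $\mathcal C$.*
*(ii) $\mathcal C$ is learnable with context-free queries.*

*Proof.* Assertion *(ii)* follows from *(i)* by trying all candidates. To prove *(i)*, let $N=|p|+2$ and construct a Turing machine accepting
$$D=\{\mathrm{run}(\gamma_N(q))\mid q\text{ is constant-free and }q\not\preceq p\}.$$
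Encode the symbols of its computations by distinct words of equal length over $\{a,c\}$. The *head* of a word is its longest prefix without $b$. Let $E$ be the set of all words $w$ whose head is not the code of an accepting computation on input $\mathrm{run}(w)$.

If $w\notin E$, then $\mathrm{run}(w)\in D$, so $w\notin L_\varepsilon(p)$ by Lemma 2. Thus $L_\varepsilon(p)\subseteq E$.

Next, let $q\not\preceq p$, and let $A$ be the code of an accepting computation on input $\mathrm{run}(\gamma_N(q))$. Substitute $A\gamma_N(x)$ for each variable $x$ of $q$. The resulting word has head $A$ and the same runs as $\gamma_N(q)$. It therefore lies in $L_\varepsilon(q)\setminus E$. So $E$ is an envelope.

Finally, $w\in E$ iff at least one of the following holds.

1. The head of $w$ is not the code of any accepting computation.
2. The head of $w$ begins with the code of $s_0d\diamond$ for some $d\in\{0,1\}^*$ with $d\ne\mathrm{run}(w)$.

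The first condition defines a context-free language by the fact above. For the second, a pushdown automaton guesses a position at which $d\diamond$ and $\mathrm{run}(w)\diamond$ differ. While reading the code of $d\diamond$, it records this position on its stack and the symbol found there in its state. After the head, it generates $\mathrm{run}(w)\diamond$ with its finite control, counts down to that position, and compares. Hence $E$ is context-free, and all steps are effective. □

### 3.3 Learning patterns with constants

The preceding proof needs room for a computation inside some word of $L_\varepsilon(q)\setminus L_\varepsilon(p)$. Constants can remove this room entirely. In the next theorem, $R$ may contain the empty string, whose language is $\{\varepsilon\}$.

**Theorem 4.** *For every finite set $R$ of patterns there are a pattern $p$ and a word $\alpha$ such that, for all $u\in\{a,b\}^*$:*
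*(i) $\alpha uc\in L_\varepsilon(p)$ iff $u\in L_\varepsilon(r)$ for some $r\in R$;*
*(ii) $L_\varepsilon(p)\cup\{\alpha uc\}=L_\varepsilon(q_u)$ for a pattern $q_u$ with $|\Sigma|$ more variables than $p$.*

The construction uses the word
$$\kappa=(a_1a_2\cdots a_\ell)^{\ell^2}(a_1a_2)(a_1a_3)^2\cdots(a_1a_\ell)^{\ell-1}.$$

**Lemma 4.** *Let $h_1,\dots,h_J$ be endomorphisms of $\Sigma^*$ such that $h_1(\kappa)\cdots h_J(\kappa)\,aa$ is a prefix of $\kappa aaaa$. Then $h_1(\kappa)\cdots h_J(\kappa)=\kappa$, and some $h_j$ is the identity.*

*Proof.* Let $n_i$ count the occurrences of $a_i$ in $\kappa$. Then $n_1=\ell^2+\ell(\ell-1)/2$, and $n_i=\ell^2+i-1$ for $i\ge2$. These numbers are distinct, $n_1$ is the largest, and $n_i+n_{i'}>n_1+2$ for all $i,i'$.

Since $\kappa$ neither contains $aa$ nor ends in $a$, the product equals $\kappa a^d$ with $d\le2$. A letter $f$ occurs in the product $\sum_{i,j}n_i|h_j(a_i)|_f$ times, where $|v|_f$ counts the occurrences of $f$ in $v$. This number lies between $1$ and $n_1+2$. So exactly one coefficient $|h_j(a_i)|_f$ is non-zero, and it equals $1$. Comparing the counts gives $a_i=f$ and $d=0$.

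Thus each letter $f$ is fixed by one morphism $h_{j(f)}$ and erased by the others. For any letters $f,g$, some $f$ precedes some $g$ in $\kappa$, so $j(f)\le j(g)$. Hence all $j(f)$ coincide. □

*Proof of Theorem 4.* The pattern $q_u$ will arise from $p$ by inserting new variables $z_f$, one for each letter $f$. In $p$, a chain of variables $y_1,\dots,y_m$ leads to a selector, each link determining the next. If the $z_f$ receive unintended values, the chain can be broken, and $p$ generates the word. If each $z_f$ receives the value $f$, the selector can activate one of several tests. Some test succeeds as soon as any further variable is non-empty.

For a family of variables $z=(z_f)_{f\in\Sigma}$ and a string $\pi$, let $\pi[z]$ result from $\pi$ by replacing every letter $f$ by $z_f$.

*The chain.* List as $(f_i,g_i,K_i)$, $1\le i\le m$, all triples $(f,g,K)$ in which $f\ne g$ are letters and $K$ is a word of length 1 or 2 that is not a prefix of $fg$. Put
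$$e_i=3(m-i)+5,\qquad Z_i=f_ig_i^{e_i},\qquad \#=b\,c^{e_1+3}\,b .$$
The patterns $P$ and $Q_u$ each consist of the following $m+2$ *zones*, separated by copies of the word $\#$.

| Zone | in $P$ | in $Q_u$ |
|---|---|---|
| $1$ | $y_1^2\,K_1\,x_1'$ | $(Z_1[z]\,y_1)^2\,K_1\,x_1'$ |
| $2\le i\le m$ | $x_i\,y_{i-1}\,y_i^2\,K_i\,x_i'$ | $x_i\,Z_{i-1}[z]\,y_{i-1}\,(Z_i[z]\,y_i)^2\,K_i\,x_i'$ |
| $m+1$ | $x_{m+1}\,y_m\,s\,aa\,x_{m+1}'$ | $x_{m+1}\,Z_m[z]\,y_m\,(\kappa aa)[z]\,s\,aa\,x_{m+1}'$ |
| $m+2$ | $x_{m+2}$ | $x_{m+2}\,(cuc)[z]$ |

The variable $s$ is the selector. Let $w_u$ be the word obtained from $Q_u$ by mapping each $z_f$ to $f$ and erasing all other variables. Then $w_u=\alpha uc$ for a word $\alpha$ independent of $u$. Also $w_u=\tau_u(P)$, where
$$\tau_u(y_i)=Z_i,\qquad\tau_u(s)=\kappa,\qquad\tau_u(x'_{m+1})=aa,\qquad\tau_u(x_{m+2})=cuc,$$
and $\tau_u$ erases the remaining variables.

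*The tests.* A *test* is a pair $(x,\rho)$ of one of the following kinds.

- (T1) $x$ is a variable of $P$ other than $s$ and $x_{m+2}$, and $\rho$ is a word of length $|\tau_u(x)|+1$.
- (T2) $x=x_{m+2}$ and $\rho=f\,\xi\,c\,\xi'c$, for a letter $f$ and two fixed variables $\xi,\xi'$.
- (T3) $x=x_{m+2}$ and $\rho=c\,r\,c$ with $r\in R$.

There are finitely many tests, and they do not depend on $u$. Number them $1,\dots,J$, and let $\rho_j$ be the pattern of test $j$. Rename variables so that each $\rho_j$ has its own new ones, and give each test its own new family $z^j=(z^j_f)_{f\in\Sigma}$. Define a morphism $\Phi$ by
$$\Phi(s)=\kappa[z^1]\cdots\kappa[z^J],\qquad \Phi(x)=x\prod_{j:\ \text{test }j\text{ concerns }x}\rho_j[z^j]$$
for the other variables $x$ of $P$. It fixes the letters and the $z_f$. Put $p=\Phi(P)$ and $q_u=\Phi(Q_u)$.

For a substitution $\tau$, we have $\tau(P)\in L_\varepsilon(p)$ in each of two situations:

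- (A) $\tau(s)=\varepsilon$;
- (B) $\tau(s)=\kappa$, and $\tau(x)$ has a suffix in $L_\varepsilon(\rho_j)$ for some test $(x,\rho_j)$.

For (A), erase all variables introduced by $\Phi$. For (B), map each $z^j_f$ to $f$, let $\rho_j[z^j]$ produce the suffix and $x$ the rest of $\tau(x)$, and erase the variables of all other tests.

*Proof of (i).* If $u\in L_\varepsilon(r)$ with $r\in R$, then (B) applies to $\tau_u$ and a test (T3).

Conversely, let $\sigma(p)=w_u$ and $\tau=\sigma\circ\Phi$. No zone of $w_u$ contains $c^{e_1+3}$, so $w_u$ has exactly $m+1$ occurrences of $\#$. Hence $\tau$ maps each zone of $P$ to the corresponding zone of $w_u$. These zones are
$$Z_1^2K_1,\qquad Z_{i-1}Z_i^2K_i\ \ (2\le i\le m),\qquad Z_m\kappa aaaa,\qquad cuc .$$

For $2\le i\le m+1$, the word $Z_{i-1}$ occurs in zone $i$ only as a prefix. Indeed, its first letter does not recur in it, so any other occurrence would lie in the rest of the zone. There no letter is repeated $e_{i-1}$ times in a row, because $e_{i-1}>e_i+2$ for $i\le m$, and $e_m>4$.

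We show $\tau(y_i)=Z_i$ by induction on $i$. For $i>1$, the induction hypothesis and the preceding remark give $\tau(x_i)=\varepsilon$. So for every $i\le m$, the word $\tau(y_i)^2K_i$ is a prefix of $Z_i^2K_i$. As $K_i$ is not a prefix of $Z_i$, we get $1\le|\tau(y_i)|\le|Z_i|$. The second copy of $\tau(y_i)$ begins with $f_i$, which forces $\tau(y_i)=Z_i$ and $\tau(x_i')=\varepsilon$.

In zone $m+1$ it follows that $\tau(x_{m+1})=\varepsilon$ and that $\tau(s)aa$ is a prefix of $\kappa aaaa$. Apply Lemma 4 with $h_j(f)=\sigma(z^j_f)$. It gives $\tau(s)=\kappa$, so $\tau$ agrees with $\tau_u$ on all variables of $P$. It also gives a test $(x,\rho_j)$ with $\sigma(z^j_f)=f$ for all $f$. Thus $\tau_u(x)$ has a factor in $L_\varepsilon(\rho_j)$.

This test is not of kind (T1), by length. It is not of kind (T2), since $cuc$ has only two letters $c$ and begins with one of them. So $\rho_j=crc$ with $r\in R$, the factor is all of $cuc$, and $u\in L_\varepsilon(r)$.

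*Proof of (ii).* Erasing the $z_f$ turns $q_u$ into $p$, and $w_u\in L_\varepsilon(q_u)$. For the other inclusion, let $w=\sigma(q_u)$ and $\theta=\sigma\circ\Phi$, so that $w=\theta(Q_u)$.

*Case 1: $\sigma$ erases every $z_f$.* Then $w=\sigma(p)$.

*Case 2: $K_i$ is a prefix of $\sigma(Z_i[z])$ for some $i$.* Put $\tau(y_j)=\theta(Z_j[z]\,y_j)$ for $j<i$, and let $\tau$ erase $s$ and all $y_j$ with $j\ge i$. Each of the variables $x_j,x_j'$ occurs only once in $P$, so their values can be chosen zone by zone.

In the zones before $i$, take their values under $\theta$. Zone $i$ of $w$ begins with $\theta(x_i)\tau(y_{i-1})K_i$, or with $K_1$ if $i=1$, and $x_i'$ takes the rest. Each later zone of $P$ has become $x_jK_jx_j'$, or $x_{m+1}aax_{m+1}'$, or $x_{m+2}$. It matches the corresponding zone of $w$, which contains the required constants. Thus $w=\tau(P)$, and $w\in L_\varepsilon(p)$ by (A).

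*Case 3: neither of the above.* We first show that $\sigma(z_f)=f$ for all $f$, using the failure of Case 2 three times.

- A non-empty $\sigma(z_f)$ begins with $f$, by the triples $(f,g,K)$ with $|K|=1$.
- Some $\sigma(z_f)$ is non-empty. If another $\sigma(z_g)$ were empty, the triple $(g,f,f)$ would give Case 2. So none is empty.
- If $\sigma(z_f)$ began with two letters $fd$, then a triple $(f,g,fd)$ with $g\notin\{f,d\}$ would give Case 2.

Consequently $w=\tau(P)$, where
$$\tau(y_i)=Z_i\,\theta(y_i),\quad\tau(s)=\kappa,\quad\tau(x'_{m+1})=\theta(s)\,aa\,\theta(x'_{m+1}),\quad\tau(x_{m+2})=\theta(x_{m+2})\,cuc,$$
and $\tau$ agrees with $\theta$ elsewhere.

If $\theta$ erases all variables of $P$, then $w=w_u$. If $\theta(x_{m+2})\ne\varepsilon$, then (B) applies with a test (T2). Otherwise $|\tau(x)|>|\tau_u(x)|$ for some $x\notin\{s,x_{m+2}\}$, and (B) applies with a test (T1). □

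A learner with target $L_\varepsilon(p)$ must rule out all these one-word extensions by finitely many queries. This constrains every possible query class. Let $h$ be the morphism with $h(a_i)=ab^i$.

**Theorem 5.** *For every pattern $r$ there are a number $k$ and a word $\alpha$ with the following property. If the $k$-variable erasing pattern languages are learnable with $\mathcal Q$-queries, then there are $C_1,\dots,C_t\in\mathcal Q$ such that*
$$L_\varepsilon(r)=\{w\in\Sigma^*\mid \alpha\,h(w)\,c\in C_1\cap\dots\cap C_t\}.$$

*Proof.* Let $R$ consist of the strings obtained from $r$ by replacing each letter $f$ by $h(f)$ and each variable $x$, uniformly, by $ax$ or by $\varepsilon$. If $w\in L_\varepsilon(r)$, then some member of $R$ generates $h(w)$. The converse holds as well. Each piece of $h(w)$ produced by an $h(f)$ or an $ax$ begins with $a$, so the pieces are products of code words and can be decoded separately.

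Apply Theorem 4 to $R$, and let $k$ be the number of variables of the patterns $q_u$. Apply Lemma 1 to $L_\varepsilon(p)$. If $w\in L_\varepsilon(r)$, then $\alpha h(w)c$ lies in $L_\varepsilon(p)$ and hence in all $C_i$. Otherwise $L_\varepsilon(p)\cup\{\alpha h(w)c\}$ is a $k$-variable erasing pattern language properly containing $L_\varepsilon(p)$. So some $C_i$ misses $\alpha h(w)c$. □

To rule out context-free queries, we need that $\{wcw\mid w\in\{a,b\}^*\}$ is not a finite intersection of context-free languages. This is due to Wotschke [14]. Here is a proof of the form we use.

**Lemma 5.** *If the context-free languages $C_1,\dots,C_t$ all contain $\{wcw\mid w\in\{a,b\}^*\}$, then they share a word $wcw'$ with $w,w'\in\{a,b\}^*$, $|w|=|w'|$ and $w\ne w'$.*

*Proof.* Take grammars in Chomsky normal form. Consider the words $w\in\{a,b\}^*$ made of $t+1$ blocks of length $n$, and fix a derivation tree of $wcw$ in each grammar. A node *separates* block $j$ if its interval of positions covers one of the two copies of this block and is disjoint from the other.

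Of any two blocks $j<j'$, each tree separates at least one. To see this, go from the leaf $c$ towards the root until the left copy of $j'$ or the right copy of $j$ is covered. The last step enlarged the interval on one side only. If this was the left side, the node separates $j'$. Otherwise it separates $j$.

Hence some block is separated in all $t$ trees. Let the *type* of $w$ record the index of such a block and, for each tree, the nonterminal and interval of a separating node. The number of types is polynomial in $n$, so for large $n$ some type is shared by more than $2^{tn}$ words. Two of them, $w\ne w'$, agree outside the recorded block. In each grammar, exchanging the two recorded subtrees yields derivations of $wcw'$ and $w'cw$. □

**Theorem 6.** *There is a number $k_0$ such that, for all $k\ge k_0$, the $k$-variable erasing pattern languages are not learnable with context-free queries.*

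*Proof.* Take $k_0$ and $\alpha$ from Theorem 5 for $r=x_1cx_1$. If $C$ is context-free, then so is $\{w\mid\alpha h(w)c\in C\}$. A learner would thus make $L_\varepsilon(x_1cx_1)$ a finite intersection of context-free languages, contrary to Lemma 5. □

## 4 Efficiency of learners with simple queries

The learners of Theorems 2(iii) and 3 try one candidate after another. A binary search with cofinite queries does much better. As in [8], complexity means the number of queries. No bound on their size or on the running time is claimed.

**Theorem 7.** *(i) One learner identifies every constant-free erasing pattern language with context-free queries. If the target has a pattern of length $n$ with $k$ variables, it asks at most $16n\lceil\log_2(k+1)\rceil$ queries.*
*(ii) One learner identifies the language of every non-cross pattern of length $n$ with at most $16n$ regular queries.*
*(iii) For $2\le k\le n/3$, every learner asking yes/no questions needs $\Omega(n\log k)$ of them for some constant-free $k$-variable pattern of length at most $n$.*

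*Proof.* *(i)* Define the *size* of a constant-free pattern $p$ with variables $x_1,\dots,x_k$ as $|p|\lceil\log_2(k+1)\rceil$. There are at most $S2^S\le4^S$ patterns of size at most $S$. For $S=1,2,4,\dots$, the learner proceeds as follows on target $L$.

1. List patterns $p_1,\dots,p_M$ of size at most $S$, one for each language that has such a pattern. Order them so that $L_\varepsilon(p_i)\subset L_\varepsilon(p_j)$ implies $i<j$. Put $w_i=\gamma_{S+2}(p_i)$.
2. By binary search with the queries $\Sigma^*\setminus\{w_j,\dots,w_M\}$, find the largest $i$ with $w_i\in L$. Take $i=1$ if there is none.
3. Try to verify $p_i$, using its context-free envelope. On success, output $p_i$ and stop.

Every output is correct, since it has been verified. Suppose that $L=L_\varepsilon(p_t)$ appears in the list. Then $w_t\in L$. By Lemma 2, $w_i\in L$ implies $p_i\preceq p_t$ and hence $i\le t$. So step 2 finds $t$, and the learner stops.

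A stage takes at most $2S+S+1\le4S$ queries. The last value of $S$ is less than twice the size of the target pattern. Summing over the stages gives the bound.

*(ii)* Use the same learner, with the regular envelopes from Theorem 2. In step 1, consider the non-cross patterns of length at most $S$. There are fewer than $2^S$ of them.

*(iii)* Let $m=\lfloor n/k\rfloor$. At least $(k!)^{m-2}$ patterns over $x_1,\dots,x_k$ begin with $x_1^2\cdots x_k^2$ and contain each variable exactly $m$ times. We claim that their languages are distinct.

Suppose $q=\varphi(p)$ for two such patterns. Counting shows that each variable occurs exactly once in $\varphi(x_1\cdots x_k)$. If some $\varphi(x_i)$ had a factor $yy'$, then $y\ne y'$, and every $y$ in $q$ would be followed by $y'$. But $yy$ occurs in $q$. So $\varphi$ permutes the variables, and the common prefix makes it the identity.

Distinct targets need distinct sequences of answers. Hence some target needs $\Omega((m-2)\log k!)=\Omega(n\log k)$ queries. □

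## 5 Connections to the original query model

By Theorem 5, extra queries for patterns with constants cannot be essentially simpler than the pattern languages themselves. They need not be more complex, either. In the next theorem a hypothesis is a finite set of patterns, standing for the intersection of their languages. The termination argument is a form of Wright's [15] finite elasticity.

**Theorem 8.** *For every $k$, the $k$-variable erasing pattern languages are learnable with queries for $k$-variable erasing pattern languages and for the languages $\Sigma^*\setminus\{w\}$.*

*Proof.* For $m=1,2,\dots$, the learner determines the set $T_m$ of words of length at most $m$ in the target $L$. Once $T_m$ contains a non-empty word, it forms the set $\mathcal P_m$ of all patterns $q$ over $\Sigma\cup\{x_1,\dots,x_k\}$ with $|q|\le(k+1)m$ and $T_m\subseteq L_\varepsilon(q)$. It queries their languages. If all answers are 'yes', it outputs $\mathcal P_m$.

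Deleting from the target pattern all variables that occur more than $m$ times gives a member of $\mathcal P_m$ whose language lies in $L$. So every output is correct.

If the learner never stopped, then for all large $m$ there would be a pattern $q_m\in\mathcal P_m$ with $L\not\subseteq L_\varepsilon(q_m)$. The number of letters in $q_m$ is at most the length of a shortest word of $L$. Pass to a subsequence on which the number of occurrences of each variable is either constant or tends to infinity. Pass to a further subsequence on which deleting the variables of the second kind always leaves the same string $q$.

Any $w\in L$ is generated by all sufficiently late $q_m$, and necessarily with these variables erased. Hence $L\subseteq L_\varepsilon(q)\subseteq L_\varepsilon(q_m)$ along the subsequence, a contradiction. □

Thus it is enough to add membership queries to the superset queries of the original model. For constant-free targets, the pattern queries can be traded for context-free ones, and with constants this is in general impossible.

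Two points are not settled here. The constant $k_0$ obtained above is very large, and the least $k$ for which context-free queries fail is only known to be at least 2. Moreover, the envelopes of Theorem 3 use nondeterminism, and we do not know whether deterministic context-free queries suffice for the constant-free patterns.
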